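\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{booktabs,enumitem}
\usepackage[margin=0.89in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\F}{F_\mu}
\newcommand{\E}{\mathbb E}
\newcommand{\A}{\mathcal A}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Gr}{\operatorname{Gr}}
\newcommand{\SU}{\operatorname{SU}}
\newenvironment{steps}{\begin{enumerate}[label=\textup{(\alph*)},leftmargin=*,itemsep=3pt,topsep=3pt]}{\end{enumerate}}
\title{\textbf{A Note on the Worst-Case Value of Nonglobal\\ Local Fr\'echet Means}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
The central limit theorem of \cite{Pal26a} may be centered at a local Fr\'echet mean that is not global. We ask by what factor the Fr\'echet function at such a point can exceed its minimum, with \textit{no assumption on the distribution}, and prove three results. First, on a compact symmetric space the factor is bounded exactly when the cut-locus correction to the Hessian vanishes for all densities, that is, when the space is simply connected. Second, in rank one the best bound is $(R_k/(\pi-R_k))^2$, where $k\ge2$ is the codimension of the cut locus and $1+(k-1)R_k\cot R_k=0$. This equals $3.32\ldots$ on every complex projective space. The reason is that a local mean becomes \textit{global} once the data are contracted towards it by the factor $\pi/(2R_k)$, which is also sharp. Third, in higher rank the best bound is at most $9$ on every complex Grassmannian, but is asymptotic to $N^2/4$ on $\SU(N)$. An example at the end shows that the factor is unbounded within the family of densities on $\mathbb{RP}^2$ used in \cite{Pal26a}.
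\end{abstract}

\section{Setting, question and notation}
Let $M$ be a closed connected Riemannian manifold of dimension $m\ge1$. Denote its distance by $\rho$ and the cut locus of $p$ by $C_p$. For a Borel probability measure $\mu$ put
\[
\F(x)=\int_M\rho^2(x,y)\,d\mu(y).
\]
A \textit{local mean} of $\mu$ is a local minimizer of $\F$. Empirical measures are allowed, so everything below applies to samples of any size.

Under the hypotheses of \cite[Theorem~1]{HLW24}, the Hessian of $\F$ at the global mean is the expected Hessian of the squared distance minus a cut-locus correction $2J_\mu$. Pal \cite{Pal26a} extends this formula to critical points and deduces a CLT at nondegenerate local means. He also finds numerically a nonglobal local mean on $\mathbb{RP}^2$, whose value is about $1.086$ times the lowest value found. The CLT describes the fluctuations around a local mean, but not how well that point summarizes $\mu$. We therefore study the least constant $\Gamma(M)$ such that
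\begin{equation}\label{eq:def}
\F(p)\le\Gamma(M)\min_M\F\qquad\text{for every $\mu$ and every local mean $p$ of $\mu$},
\end{equation}
with $\Gamma(M)=\infty$ if there is none. It does not change when the metric is rescaled.

The global mean can be identified when $\mu$ is supported in a small ball \cite{Afs11}, or has a radially decreasing density on a planar shape space \cite{Le98}. For a given data set there are branch-and-bound methods on the sphere \cite{EHW18} and optimality certificates in orbit spaces \cite{MNW26}. In general, measures with several global means are dense \cite{HL26}. We have not found an estimate of the form \eqref{eq:def} in the literature.

For $k\ge2$ let $R_k$ be the root of $1+(k-1)R\cot R=0$ in $(\pi/2,\pi)$. This is the Hessian threshold for rotationally symmetric laws on $S^k$ in \cite[Proposition~4.1]{Pal26b}. Put $R_1=\pi$ and
\[
t_k=\frac{\pi}{2R_k},\qquad \Gamma_k=\Bigl(\frac{R_k}{\pi-R_k}\Bigr)^2=\frac1{(2t_k-1)^2}.
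\]
The sequence $\Gamma_k$ decreases from $\Gamma_1=\infty$ to $1$. The table lists our results, with rounded numerical values.
\begin{center}\small
\begin{tabular}{@{}lcll@{}}
\toprule
$M$ & codimension of $C_p$ & $\Gamma(M)$ & \\ \midrule
not simply connected, e.g.\ $\mathbb{RP}^m$, tori & $1$ & $\infty$ & Theorem~\ref{thm:finite}\\
$S^m$, $m\ge2$ & $m$ & $\Gamma_m$ \ ($\Gamma_2=3.324$, $\Gamma_3=1.981$) & Theorem~\ref{thm:rankone}\\
$\mathbb{CP}^n$, any $n$ & $2$ & $\Gamma_2=3.324$ & Theorem~\ref{thm:rankone}\\
$\mathbb{HP}^n$, any $n$ & $4$ & $\Gamma_4=1.615$ & Theorem~\ref{thm:rankone}\\
$\mathbb{OP}^2$ & $8$ & $\Gamma_8=1.245$ & Theorem~\ref{thm:rankone}\\
$\Gr_d(\mathbb C^N)$, any $d,N$ & $2$ & between $\Gamma_2$ and $9$ & Theorem~\ref{thm:grass}\\
$\SU(N)$ & $3$ & $(\tfrac14+o(1))N^2$ & Theorem~\ref{thm:su}\\ \bottomrule
\end{tabular}
\end{center}

We work in the tangent space at the local mean. Let $D_p=\{v\in T_pM:\rho(p,\exp_pv)=|v|\}$. By a Borel choice of minimizing geodesics, every $\mu$ is the law of $\exp_pX$ for a random vector $X$ in $D_p$. Write
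\[
F_X(x)=\E\rho^2(x,\exp_pX),\qquad
\A(v)=\tfrac12\operatorname{Hess}_p\rho^2(\cdot,\exp_pv)\quad(v\in\operatorname{int}D_p).
\]
Thus $F_{tX}$, for $0<t<1$, is the Fr\'echet function of the data contracted towards $p$ by the factor $t$. Call $X$ \textit{admissible} if it takes values in a compact subset of $\operatorname{int}D_p$ and
\[
\E X=0,\qquad \E\A(X)\succeq0.
\]
Call $X$ \textit{stable} if $sX$ is admissible for every $0<s<1$. Finally, put
\begin{equation}\label{eq:phi}
\varphi(r)=r\cot r=1-2\sum_{n\ge1}\zeta(2n)(r/\pi)^{2n},\qquad |r|<\pi.
\end{equation}
On a compact symmetric space, $\A(v)$ acts as $\varphi(\lambda)$ on the $\lambda^2$-eigenspace of the Jacobi operator $R(\cdot,v)v$. For standard facts about these spaces we refer to \cite{Hel78}.

\section{Finiteness of $\Gamma(M)$ and the cut-locus correction}

We first show that $\Gamma(M)$ depends only on the first- and second-order conditions at $p$. In particular it is not inflated by singular laws or by degenerate minima.

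\begin{lemma}\label{lem:reduce}
If $p$ is a local minimizer of $F_X$, then $X$ is stable. Moreover, $\Gamma(M)$ is the least constant $\Gamma$ such that
\begin{equation}\label{eq:red}
\E|X|^2\le\Gamma F_X(q)
\end{equation}
for all $p,q\in M$ and all admissible, or equivalently all stable, $X$ in $D_p$. Its value is unchanged if \eqref{eq:def} is restricted to nondegenerate local means of empirical measures, or of smooth densities. If $M$ is homogeneous, the densities may be taken strictly positive.
\end{lemma}

\begin{proof}
For $v\in D_p$ and $0<s<1$, the triangle inequality and convexity of the square give
\[
\rho^2(x,\exp_pv)\le s^{-1}\rho^2(x,\exp_psv)+(1-s)|v|^2,
\]
with equality at $x=p$. So if $p$ is a local minimizer of $F_X$, it is one of $F_{sX}$. The compact set $\exp_p(sD_p)$ misses $C_p$. Hence $F_{sX}$ is smooth near $p$, with gradient $-2s\E X$ and Hessian $2\E\A(sX)$ there, and $X$ is stable.

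As $F_{sX}\to F_X$ uniformly when $s\uparrow1$, inequality \eqref{eq:red} for admissible vectors implies it for stable vectors, and therefore implies \eqref{eq:def} with the same constant.

Conversely, let $X$ be admissible, and let $\nu=(1-\varepsilon)\operatorname{law}(\exp_pX)+\varepsilon\delta_p$. Then $p$ is a critical point of $F_\nu$ with Hessian at least $2\varepsilon I$. Approximate $\nu$ weakly by empirical measures, or by smooth densities, supported in a fixed compact subset of $M\setminus C_p$. Their Fr\'echet functions converge to $F_\nu$ uniformly on $M$ and in $C^2$ near $p$, so they eventually have nondegenerate local minimizers converging to $p$. Passing to the limit in \eqref{eq:def} and letting $\varepsilon\downarrow0$ gives \eqref{eq:red}. On a homogeneous space the uniform law has a constant Fr\'echet function, so a small multiple of it can be mixed in.
\end{proof}

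\begin{theorem}\label{thm:finite}
One has $\Gamma(M)=\infty$ if and only if there are points $p\ne q$ and a stable $X$ in $D_p$ with $\exp_pX=q$ almost surely. Furthermore:
\begin{enumerate}[label=\textup{(\roman*)},itemsep=1pt,topsep=3pt]
\item If $M$ is not simply connected, then $\Gamma(M)=\infty$.
\item If every $C_p$ has $(m-1)$-dimensional Hausdorff measure zero, then $\Gamma(M)<\infty$.
\item For a compact symmetric space, the following are equivalent: $\Gamma(M)<\infty$; $M$ is simply connected; $J_\mu\equiv0$ for every $\mu$ with a continuous density.
\end{enumerate}
\end{theorem}

\begin{proof}
A vector $X$ as in the statement has $F_X(q)=0<\E|X|^2$, so $\Gamma(M)=\infty$ by Lemma~\ref{lem:reduce}. Conversely, suppose that $X_n$ is stable at $p_n$ and $\E|X_n|^2>nF_{X_n}(q_n)$. The set $\bigcup_pD_p\subset TM$ is compact, and $v\mapsto\A(sv)$ is continuous on it for each $s<1$. Along a subsequence, $p_n\to p$, $q_n\to q$, and $X_n$ converges in law to a stable $X$ with $F_X(q)=0$.

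It remains to exclude $p=q$. Let $\iota$ be the injectivity radius of $M$. There is a constant $L$ such that, whenever $\rho(p',q')\le\iota/4$,
\[
|v-\log_{p'}q'|\le L\rho(\exp_{p'}v,q')\qquad(v\in D_{p'}).
\]
For $|v|\le\iota/2$ this follows from smoothness of the logarithm. For $|v|>\iota/2$ the left side is at most $3|v|/2$ and the distance on the right is at least $|v|/2$. If $p=q$, then $\E X_n=0$ would give $\E|X_n|^2\le\E|X_n-\log_{p_n}q_n|^2\le L^2F_{X_n}(q_n)$ for large $n$, a contradiction.

(i) We adapt the familiar nonglobal minima on the circle, for which see \cite{HH15}. Let $c$ be a shortest noncontractible closed curve, of length $2\ell$ and unit speed. Its arcs of length at most $\ell$ are minimizing, since a shortcut would split $c$ into two shorter loops, one of them noncontractible. Put $p=c(0)$ and $y_\pm=c(\pm(\ell-\delta))$ with $0<\delta<\ell$, so that $y_\pm\notin C_p$. For $x$ near $p$, the minimizing geodesics from $x$ to $y_\pm$ and the arc from $y_+$ to $y_-$ through $c(\ell)$ form a loop freely homotopic to $c$. Hence $\rho(x,y_+)+\rho(x,y_-)\ge2(\ell-\delta)$, and $p$ is a local mean of $\mu=\frac12(\delta_{y_+}+\delta_{y_-})$. Now $\F(p)=(\ell-\delta)^2$ and $\F(c(\ell))=\delta^2$. Let $\delta\downarrow0$.

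(ii) Suppose $\Gamma(M)=\infty$ and take $p,q,X$ as in the statement. Since $\E X=0$ and $|X|=\rho(p,q)>0$, there are at least two minimizing geodesics from $p$ to $q$. Thus $X\in\partial D_p$ almost surely. By Hessian comparison, $\A$ is bounded above on $\operatorname{int}D_p$.

We claim that $\tr\A(sv)\to-\infty$ as $s\uparrow1$ whenever $v\in\partial D_p$ is a conjugate vector. Let $Z\neq0$ be a Jacobi field along $u\mapsto\exp_p(uv)$, $0\le u\le1$, that vanishes at both ends. Let $V$ be a smooth field with $V(0)=Z'(0)$ and $V(1)=0$. With $\mathcal I$ the index form, the index lemma gives, for every $\lambda>0$,
\[
\limsup_{s\uparrow1}\langle\A(sv)V(0),V(0)\rangle\le \mathcal I(V+\lambda Z,V+\lambda Z)=\mathcal I(V,V)-2\lambda|Z'(0)|^2 .
\]
This proves the claim. As $\E\tr\A(sX)\ge0$, Fatou's lemma shows that $X$ is almost surely nonconjugate. Near a nonconjugate $v\in\partial D_p$, the map $\exp_p$ is bi-Lipschitz and sends $\partial D_p$ into $C_p$. By continuity of the cut time, every neighborhood of $v$ in $\partial D_p$ projects radially onto a neighborhood in the unit sphere, so it has positive $(m-1)$-dimensional measure. Hence so does $C_p$.

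(iii) By \cite[Lemma~1 and \S\S2.3--2.4]{HLW24}, $C_p$ is the union of a set of $(m-1)$-dimensional measure zero and of hypersurfaces consisting of nonconjugate cut points. On a symmetric space, $J_\mu(p)$ is the integral over these hypersurfaces of the density times a nonzero positive semidefinite tensor. So if $J_\mu\equiv0$ for the uniform law, there are no such hypersurfaces, and $\Gamma(M)<\infty$ by (ii). Finiteness implies simple connectivity by (i). Finally, on a simply connected compact symmetric space the cut point along every geodesic is its first conjugate point \cite{Cri62}. There are then no hypersurfaces and $J_\mu\equiv0$; compare \cite{SM19}.
\end{proof}

\section{The exact constant in rank one, by contraction of the data}

The compactness argument above gives no value for $\Gamma(M)$. To obtain one, we contract the data until the local mean becomes global.

\begin{lemma}\label{lem:contract}
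Let $\frac12<t\le1$. If $p$ is a global minimizer of $F_{tX}$, then $F_X(q)\ge(2t-1)^2F_X(p)$ for all $q\in M$.
\end{lemma}

\begin{proof}
Since $\rho(\exp_ptX,\exp_pX)=(1-t)|X|$, Minkowski's inequality gives
\[
t\sqrt{F_X(p)}=\sqrt{F_{tX}(p)}\le\sqrt{F_{tX}(q)}\le\sqrt{F_X(q)}+(1-t)\sqrt{F_X(p)}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:jensen}
Let $0<t<1$ and $0<R<\pi$. If a random variable $r\in[0,\pi)$ satisfies $\E\varphi(r)\ge\varphi(R)$, then $\E\varphi(tr)\ge\varphi(tR)$.
\end{lemma}

\begin{proof}
The function $\varphi$ decreases from $1$ to $-\infty$ on $[0,\pi)$. Define $G$ by $G(\varphi(r))=\varphi(tr)$. By \eqref{eq:phi},
\[
G'(\varphi(r))=\frac{\sum_n t^{2n}\,n\zeta(2n)(r/\pi)^{2n}}{\sum_n n\zeta(2n)(r/\pi)^{2n}}>0 .
\]
This is a weighted mean of the numbers $t^{2n}$. Its derivative in $\log r$ is the covariance of $t^{2n}$ and $2n$ under the same weights, which is negative. So $G$ is increasing and convex, and Jensen's inequality applies.
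\end{proof}

Now let $M$ be a compact rank-one symmetric space, scaled to have diameter $\pi$. Let $k$ be the codimension of its cut loci. Thus $k=m$ for $S^m$, and $k=1,2,4,8$ for the projective spaces over $\mathbb R,\mathbb C,\mathbb H,\mathbb O$.

\begin{theorem}\label{thm:rankone}
If $X$ is stable at $p$, in particular if $p$ is a local minimizer of $F_X$, then
\begin{equation}\label{eq:growth}
F_{tX}(q)-F_{tX}(p)\ge4\varphi(tR_k)\sin^2\frac{\rho(p,q)}2\qquad(q\in M,\ 0<t<1).
\end{equation}
Hence $p$ is a global minimizer of $F_{tX}$ for $t\le t_k$, and the only one for $t<t_k$. The factor $t_k$ cannot be increased, and
\[
\Gamma(M)=\Gamma_k .
\]
\end{theorem}

\begin{proof}
By continuity it suffices to prove \eqref{eq:growth} for admissible $X$. A unit vector $u\in T_pM$ is tangent to a unique projective line, which is a totally geodesic unit $k$-sphere (all of $M$ if $M=S^m$). Let $L_u$ be its tangent space at $p$, and let $\Pi_u$ be the orthogonal projection onto $L_u$. The Jacobi operator of $u$ has eigenvalue $0$ on $u$, eigenvalue $1$ on $L_u\cap u^\perp$, and eigenvalue $\frac14$ on $L_u^\perp$. Therefore
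\begin{equation}\label{eq:hess1}
\A(ru)=uu^{\mathsf T}+\varphi(r)(\Pi_u-uu^{\mathsf T})+\varphi(r/2)(I-\Pi_u).
\end{equation}
Write $q=\exp_p(\theta e)$ with $|e|=1$ and $\theta=\rho(p,q)$, and put $\eta=\eta(u,e)=|\Pi_ue|^2$.
\begin{steps}
\item \textbf{The law of cosines.} For $y=\exp_p(ru)$ with $0\le r\le\pi$,
\begin{equation}\label{eq:cos}
\cos^2\frac{\rho(q,y)}2=\cos^2\frac r2\cos^2\frac\theta2+\frac12\sin r\sin\theta\,\langle u,e\rangle+\eta\sin^2\frac r2\sin^2\frac\theta2 .
\end{equation}
On $S^m$ we have $\eta=1$, and this is the spherical law of cosines. Over $\mathbb R,\mathbb C,\mathbb H$ it is the square of the identity $\cos\frac{\rho(q,y)}2=|\cos\frac r2\cos\frac\theta2+\sin\frac r2\sin\frac\theta2\,u^*e|$, since $\eta=|u^*e|^2$. In $\mathbb{OP}^2$ the stabilizer $\operatorname{Spin}(7)$ of $u$ is transitive on the product of the unit spheres of $L_u\cap u^\perp$ and $L_u^\perp$. So $u$ and $e$ are tangent to a totally geodesic $\mathbb{CP}^2$, and the complex case applies.

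The point $\exp_p(\pi e')$ is the same for all unit $e'\in L_e$. Taking $r=\theta=\pi$ in \eqref{eq:cos} thus shows that $\eta(u,e')=\eta(u,e)=\eta(e,u)$ for all such $e'$.

\item \textbf{A lower bound for the squared distance.} The function $h(z)=\arccos^2z$ is convex on $[-1,1]$, because $h'(\cos r)=-2r/\sin r$. By \eqref{eq:cos},
\[
\cos\rho(q,y)-\cos r=\sin r\sin\theta\,\langle u,e\rangle-2\sin^2\frac\theta2\Bigl(\eta\cos r+(1-\eta)\cos^2\frac r2\Bigr).
\]
For $r<\pi$, the tangent line of $h$ at $\cos r$ gives
\begin{equation}\label{eq:minorant}
\rho^2(q,y)\ge r^2-2\sin\theta\,\langle ru,e\rangle+4\sin^2\frac\theta2\,\bigl(\eta\varphi(r)+(1-\eta)\varphi(r/2)\bigr).
\end{equation}

\item \textbf{The Hessian along the line through $p$ and $q$.} Write $X=ru$. Given $X$, let $\tilde r=r$ with probability $\eta$ and $\tilde r=r/2$ otherwise. By (a), the traces of $uu^{\mathsf T}$ and $\Pi_u$ over $L_e$ are $\eta$ and $k\eta$. Take the trace of $\E\A(X)\succeq0$ over $L_e$ and use $\varphi\le1$:
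\[
0\le\E\bigl[\eta+(k-1)\eta\varphi(r)+k(1-\eta)\varphi(r/2)\bigr]\le1+(k-1)\E\varphi(\tilde r).
\]
For $k\ge2$ this says $\E\varphi(\tilde r)\ge\varphi(R_k)$, so $\E\varphi(t\tilde r)\ge\varphi(tR_k)$ by Lemma~\ref{lem:jensen}. For $k=1$ the last inequality holds because $\tilde r\le\pi$. Apply \eqref{eq:minorant} to $y=\exp_p(tX)$ and take expectations. The linear term vanishes, and \eqref{eq:growth} follows. Since $\varphi(t_kR_k)=0$, Lemma~\ref{lem:contract} gives $\Gamma(M)\le\Gamma_k$ for $k\ge2$.

\item \textbf{Sharpness.} Fix $r<R_k$, and let $X=ru$ with $u$ uniform on the unit sphere of $L_e$. By \eqref{eq:hess1}, $\E\A(X)$ equals $(1+(k-1)\varphi(r))/k>0$ on $L_e$ and $\varphi(r/2)>0$ on $L_e^\perp$. So $p$ is a nondegenerate local mean. For $q=\exp_p(\pi e)$ and $0<t\le1$,
\[
F_{tX}(p)=(tr)^2,\qquad F_{tX}(q)=(\pi-tr)^2 .
\]
If $t>t_k$ and $r$ is close to $R_k$, then $p$ is not a global minimizer of $F_{tX}$. Taking $t=1$ and $r\uparrow R_k$ gives $\Gamma(M)\ge\Gamma_k$.\qedhere
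\end{steps}
\end{proof}

\begin{corollary}[\textbf{Local empirical means on planar shape spaces and polyspheres}]
Let $M$ be a Riemannian product of simply connected compact rank-one symmetric spaces, and let $k$ be the least codimension of a cut locus among the factors. For every sample, every local minimizer $\hat p_n$ of its Fr\'echet function $F_n$ satisfies
\[
F_n(\hat p_n)\le\Gamma_k\min_MF_n ,
\]
and $\Gamma_k$ is the best constant. On Kendall's planar shape spaces $\mathbb{CP}^{N-2}$ it is $\Gamma_2$, for any number $N\ge3$ of landmarks.
\end{corollary}

\begin{proof}
On a product, $F_n$ is the sum of the Fr\'echet functions of the marginal samples, and each coordinate of $\hat p_n$ is a local minimizer of the corresponding summand. Apply Theorem~\ref{thm:rankone}. For optimality, use Lemma~\ref{lem:reduce} in the worst factor and constant data in the others.
\end{proof}

\section{Higher rank: a uniform bound on Grassmannians and quadratic growth on $\SU(N)$}

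In higher rank the codimension of the cut locus no longer determines $\Gamma(M)$. We treat one family in which the constant stays bounded and one in which it does not. Below, $\|\cdot\|$ is the Frobenius norm.

\begin{theorem}\label{thm:grass}
Let $M=\Gr_d(\mathbb C^N)$ with $1\le d<N$. If $X$ is stable at $p$, then $p$ is a global minimizer of $F_{2X/3}$. Moreover $\Gamma_2\le\Gamma(M)\le9$.
\end{theorem}

\begin{proof}
Scale the metric so that $\rho^2=\sum_i(2\vartheta_i)^2$, where the $\vartheta_i$ are the principal angles. Take $p=\mathbb C^d\oplus0$. Tangent vectors are complex $(N-d)\times d$ matrices, and $D_p$ is the operator-norm ball of radius $\pi$. We may assume that $X$ is admissible. Put $X_1=(X^*X)^{1/2}$ and $X_2=(XX^*)^{1/2}$. The plane $y=\exp_pX$ is spanned by the orthonormal columns of
\[
Y=\begin{pmatrix}\cos(X_1/2)\\ X\,\dfrac{\sin(X_1/2)}{X_1}\end{pmatrix}.
\]
Fix $q\ne p$. The orthogonal projections onto $q$ and $p$ satisfy
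\[
\Pi_q-\Pi_p=\begin{pmatrix}-B_1&Z^*\\ Z&B_2\end{pmatrix},\qquad B_1,B_2\succeq0,\qquad\tr B_1=\tr B_2=:\tau>0 .
\]
Define $b(x)=\frac x3\tan\frac x3$ and $b_i=\tau^{-1}\tr(B_i\,b(X_i))\ge0$. Let $u=\min(b_1,b_2)$ and $v=\max(b_1,b_2)$.
\begin{steps}
\item \textbf{Two lower bounds for the squared distance.} With $h=\arccos^2$ we have $\rho^2(q,y)=\tr h(H')$, where $H'=Y^*(2\Pi_q-I)Y$. Also $H:=Y^*(2\Pi_p-I)Y=\cos X_1$. Convexity of $h$ gives Klein's inequality
\[
\tr h(H')\ge\tr h(H)+\tr\bigl(h'(H)(H'-H)\bigr);
\]
indeed, in an eigenbasis of $H$ one has $h(H')_{ii}\ge h(H'_{ii})$, and the tangent line of $h$ applies. A direct calculation gives
\[
-\tfrac12Yh'(H)Y^*=\begin{pmatrix}\alpha(X_1)&X^*/2\\ X/2&\beta(X_2)\end{pmatrix},\qquad
\alpha(x)=\frac x2\cot\frac x2,\quad\beta(x)=\frac x2\tan\frac x2 .
\]
Therefore
\[
\rho^2(q,y)\ge\|X\|^2-4\operatorname{Re}\tr(Z^*X)+4\tr(B_1\alpha(X_1))-4\tr(B_2\beta(X_2)).
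\]
Passing to orthogonal complements preserves distances and replaces $(X,Z,B_1,B_2)$ by $(-X^*,-Z^*,B_2,B_1)$. So the same bound holds with the indices $1$ and $2$ exchanged, and with the \textit{same} linear term.

By \eqref{eq:phi}, $z\tan z=\varphi(z)-\varphi(2z)\ge3(1-\varphi(z))$ for $0\le z<\pi/2$. Thus $\alpha(2x/3)\ge1-b(x)/3$, while $\beta(2x/3)=b(x)$. For each value of $X$, apply the better of the two bounds to $2X/3$. Taking expectations,
\begin{equation}\label{eq:g1}
F_{2X/3}(q)-F_{2X/3}(p)\ge4\tau\,\E[1-u-v/3].
\end{equation}

\item \textbf{A scalar inequality.} We claim that, for $x,z\in[0,\pi)$,
\begin{equation}\label{eq:K}
K(x,z):=\varphi\Bigl(\frac{x-z}2\Bigr)+\varphi\Bigl(\frac{x+z}2\Bigr)\le2-b(x)-b(z)-b(x)b(z).
\end{equation}
Put $a=x^2/\pi^2$, $c=z^2/\pi^2$ and $P(a)=\frac65a+\frac23a^2$. The quotient $b(x)/a$ is a power series in $a$ with positive coefficients, so it is convex on $[0,1]$. Its values at $0$ and $1$ are $\pi^2/9<6/5$ and $\pi/\sqrt3<28/15$. Hence $b(x)\le P(a)$. By \eqref{eq:phi} and $\zeta(2n)\ge1$,
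\begin{align*}
2-K(x,z)&=\sum_{n\ge1}4^{1-n}\zeta(2n)\sum_{l=0}^n\binom{2n}{2l}a^lc^{n-l}\\
&\ge\frac{\pi^2}6(a+c)+\frac14(a^2+c^2)+\frac32ac+\frac{15}{16}(a^2c+ac^2)+\frac{35}{32}a^2c^2 .
\end{align*}
The first two terms are together at least $P(a)+P(c)$, because $\frac{\pi^2}6-\frac65>\frac23-\frac14$. The remaining terms dominate $P(a)P(c)=\frac{36}{25}ac+\frac45(a^2c+ac^2)+\frac49a^2c^2$ coefficientwise. This proves \eqref{eq:K}.

\item \textbf{The Hessian.} The Jacobi operator of $X$ is $V\mapsto\frac14(XX^*V+VX^*X-2XV^*X)$. Choose singular bases $(e_i)$ and $(f_j)$ of $X$, with $X_1e_i=x_ie_i$ and $X_2f_j=z_jf_j$. In these bases, $\A(X)$ multiplies the entries of the Hermitian part of the square block of $V$ by $\varphi(\frac{x_i-z_j}2)$, and those of its skew-Hermitian part by $\varphi(\frac{x_i+z_j}2)$. On the other entries $x_iz_j=0$, and the multiplier is the common value of these two numbers. Consequently
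\[
\langle\A(X)V,V\rangle+\langle\A(X)\mathrm iV,\mathrm iV\rangle=\sum_{i,j}K(x_i,z_j)\,|f_j^*Ve_i|^2 .
\]
Sum this over the deterministic matrices $V=B_2^{1/2}GB_1^{1/2}$, with $G$ running through the matrix units. By admissibility and \eqref{eq:K},
\begin{equation}\label{eq:g2}
0\le\E\sum_{i,j}K(x_i,z_j)(e_i^*B_1e_i)(f_j^*B_2f_j)\le\tau^2\,\E[2-u-v-uv].
\end{equation}

\item \textbf{Conclusion.} Since $0\le u\le v$,
\[
3(1-u-v/3)-(2-u-v-uv)=1-2u+uv\ge(1-u)^2\ge0 .
\]
So \eqref{eq:g1} and \eqref{eq:g2} give $F_{2X/3}(q)\ge F_{2X/3}(p)$, and Lemma~\ref{lem:contract} gives $\Gamma(M)\le9$.

For the lower bound take $X=r\omega G$, where $G$ is a fixed matrix unit, $\omega$ is uniform on the unit circle and $r<R_2$. The eigenvalues of $\E\A(X)$ are among $(1+\varphi(r))/2$, $\varphi(r/2)$ and $1$, so they are positive. The data are at distance $r$ from $p$ and at distance $\pi-r$ from $\exp_p(\pi G)$. Let $r\uparrow R_2$.\qedhere
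\end{steps}
\end{proof}

\begin{theorem}\label{thm:su}
Give $\SU(N)$, $N\ge2$, a bi-invariant metric. Then $\Gamma(\SU(N))>(N-1)^2/4$, and
\[
\lim_{N\to\infty}\frac{\Gamma(\SU(N))}{N^2}=\frac14 .
\]
\end{theorem}

\begin{proof}
Take $p=I$ and write $\exp_pX=e^{\mathrm iX}$, with $X$ traceless Hermitian and $|X|=\|X\|$. Let $x_1\ge\dots\ge x_N$ be the eigenvalues of $X$, and let $u_1,\dots,u_N$ be a measurably chosen orthonormal eigenbasis. Then $D_p=\{x_1-x_N\le2\pi\}$. On this set $|x_l|<2\pi$ and $\|X\|^2\le\pi^2N$. In its interior,
\begin{equation}\label{eq:hsu}
\langle\A(X)V,V\rangle=\sum_{l,l'}\varphi\Bigl(\frac{x_l-x_{l'}}2\Bigr)|u_l^*Vu_{l'}|^2 .
\end{equation}

For the lower bound, let $R\in(\pi/2,\pi)$ solve $\varphi(R)=-(N-1)/2$. Put $X=2R(I/N-uu^*)$, with $u$ uniform on the unit sphere of $\mathbb C^N$. Then $\E X=0$. By conjugation invariance $\E\A(X)$ is scalar, and its trace is $(N-1)^2+2(N-1)\varphi(R)=0$. So $X$ is admissible. Every geodesic $t\mapsto e^{\mathrm itX}$ reaches $q=e^{2\pi\mathrm i/N}I$ at time $\pi/R$, so $F_X(q)\le(\pi/R-1)^2F_X(p)$. By Lemma~\ref{lem:reduce},
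\[
\sqrt{\Gamma(\SU(N))}\ge\frac R{\pi-R}>R\cot(\pi-R)=\frac{N-1}2 .
\]

For the upper bound, consider admissible vectors $X$ and points $q$, along a sequence $N\to\infty$, with
\[
S^2:=\E\|X\|^2>0,\qquad F_X(q)=\varepsilon^2S^2,\qquad0\le\varepsilon\le2/N .
\]
By Lemma~\ref{lem:reduce} it suffices to show that $N\varepsilon\ge2-o(1)$. Put $y=e^{\mathrm iX}$ and $\Delta=\rho(y,q)$, so that $\E\Delta^2=\varepsilon^2S^2=O(1/N)$. After a conjugation, $q=e^{\mathrm iQ}$ with $Q=\operatorname{diag}(\beta_1\ge\dots\ge\beta_N)\in D_p$. Applying the isometry $y\mapsto y^{-1}$ if necessary, we may assume $\beta_1\le\pi$.

We use three standard facts. First, $\|y-q\|\le\Delta$. Second, the space of conjugacy classes is isometric to the Weyl alcove, so
\begin{equation}\label{eq:alcove}
\textstyle\sum_l(x_l-\beta_l)^2\le\Delta^2 .
\end{equation}
Third, let $H,H'$ be Hermitian, and suppose that each eigenvalue of $H$ differs from each eigenvalue of $H'$ by at most $2z<2\pi$. Then
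\begin{equation}\label{eq:lip}
\|H-H'\|\le\frac z{\sin z}\,\|e^{\mathrm iH}-e^{\mathrm iH'}\|,
\end{equation}
as one sees by comparing matrix entries between the two eigenbases.
\begin{steps}
\item \textbf{A gap in the spectrum of $Q$.} Suppose $\beta_l\in[-2,-1]$, and let $e_l$ be the coordinate vector. If $\Delta\le\frac1{10}$, then by \eqref{eq:alcove} the spectrum of $X$ lies in $(-2\pi,\pi+\frac1{10}]$, hence within $2\pi-1$ of $\beta_l$. The spectral theorem then gives, with an absolute constant $C$,
\[
|X_{ll}-\beta_l|\le|(X-\beta_l)e_l|\le C|(y-e^{\mathrm i\beta_l})e_l|=C|(y-q)e_l|\le C\Delta .
\]
If $\Delta>\frac1{10}$, then $|X_{ll}-\beta_l|\le40\pi\Delta$. As $\E X_{ll}=0$, we get $1\le|\beta_l|=O(\E\Delta)=o(1)$. So for large $N$ no $\beta_l$ lies in $[-2,-1]$.

\item \textbf{A second logarithm.} Let $j$ be the number of $\beta_l$ below $-2$. Let $\widetilde Q$ be obtained from $Q$ by adding $2\pi$ to these entries, so that its spectrum lies in $[-1,2\pi-2]$. Put
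\[
\Pi=\sum_{l>N-j}u_lu_l^*,\qquad Y=X+2\pi\Pi .
\]
Then $e^{\mathrm i\widetilde Q}=q$ and $e^{\mathrm iY}=y$. The matrix $\widehat Y=\sum_l\widetilde Q_{ll}u_lu_l^*$ satisfies $\|Y-\widehat Y\|\le\Delta$ by \eqref{eq:alcove}, and hence $\|e^{\mathrm i\widehat Y}-q\|\le2\Delta$. Apply \eqref{eq:lip} to $\widehat Y$ and $\widetilde Q$ with $z=\pi-\frac12$. This gives an absolute constant $L$ with
\begin{equation}\label{eq:L}
\|Y-\widetilde Q\|\le L\Delta .
\end{equation}

\textit{If $\delta:=\|\widetilde Q\|\to0$, then \eqref{eq:L} holds with $L=1+o(1)$.} Indeed, $\|Y\|\le\delta+\Delta$. When $\Delta\ge\sqrt\delta$, this gives $\|Y-\widetilde Q\|\le(1+2\sqrt\delta)\Delta$. When $\Delta<\sqrt\delta$, inequality \eqref{eq:lip} applies to $Y$ and $\widetilde Q$ with $z=\delta+\sqrt\delta$.

\item \textbf{An upper bound for a covariance.} Let $\sigma=\E\Pi$, and let $\lambda$ be its largest eigenvalue. Then $\tr\sigma=j$, $\E Y=2\pi\sigma$ and $\E\|\Pi-\sigma\|^2\le j$. By \eqref{eq:L},
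\begin{equation}\label{eq:var}
\E\|Y-\E Y\|^2+\|2\pi\sigma-\widetilde Q\|^2\le L^2\varepsilon^2S^2=O(1/N).
\end{equation}
In particular $\lambda\le1-1/\pi+o(1)\le\frac34$ for large $N$. The identity $X=(Y-\E Y)-2\pi(\Pi-\sigma)$ gives $S\le L\varepsilon S+2\pi\sqrt j$. So $j\ge1$ and $S\le(2\pi+o(1))\sqrt j$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:Tup}
T:=\E\tr\bigl(Y(\Pi-\sigma)\bigr)=\E\tr\bigl((Y-\E Y)(\Pi-\sigma)\bigr)\le(2\pi+o(1))L\varepsilon j .
\end{equation}

\item \textbf{A lower bound from the Hessian.} Put $\sigma_l=u_l^*\sigma u_l\in[0,\lambda]$. Let the indices $a$ and $b$ range over $a\le N-j<b$. Put $g_{ab}=2\pi-(x_a-x_b)>0$ and
\[
W=\sum_a\sigma_a=\sum_b(1-\sigma_b)\in[(1-\lambda)j,\,j].
\]
Computing the trace in the basis $(u_l)$ gives
\[
T=\E\Bigl[\sum_b(x_b+2\pi)(1-\sigma_b)-\sum_ax_a\sigma_a\Bigr]=\E\sum_{a,b}\frac{\sigma_a(1-\sigma_b)\,g_{ab}}W .
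\]

The expectation of the right side of \eqref{eq:hsu} is nonnegative for every traceless Hermitian $V$. Adding a real multiple $cI$ to $V$ adds $Nc^2$. For Hermitian $V',V''$, the value at $V'+\mathrm iV''$ is the sum of the values at $V'$ and $V''$. So the expectation is nonnegative for all complex $V$. Summing over $V=\sigma^{1/2}G\sigma^{1/2}$, with $G$ a matrix unit, we obtain
\[
\E\sum_{l,l'}\sigma_l\sigma_{l'}\,\varphi\Bigl(\frac{x_l-x_{l'}}2\Bigr)\ge0 .
\]
By \eqref{eq:phi}, $\varphi(r)\le1-2r^2/(\pi^2-r^2)\le3-\pi/(\pi-r)$ for $0\le r<\pi$. Use this for the pairs $(a,b)$ and $(b,a)$, and use $\varphi\le1$ for all other pairs. Since $\sum_{a,b}\sigma_a\sigma_b\le\lambda j^2$, the result is
\[
\E\sum_{a,b}\frac{\sigma_a\sigma_b}{g_{ab}}\le\frac{(1+4\lambda)j^2}{4\pi}.
\]
The Cauchy--Schwarz inequality now yields
\[
\frac{(1+4\lambda)j^2}{4\pi}\,T\ge\Bigl(\E\Bigl[\sqrt W\sum_b\sqrt{\sigma_b(1-\sigma_b)}\Bigr]\Bigr)^2\ge(1-\lambda)^2j\Bigl(\E\sum_b\sqrt{\sigma_b}\Bigr)^2 .
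\]
By concavity $\sqrt{\sigma_b}\ge u_b^*\sigma^{1/2}u_b$, so $\E\sum_b\sqrt{\sigma_b}\ge\E\tr(\Pi\sigma^{1/2})=\tr\sigma^{3/2}$. Also $(\tr\sigma^{3/2})^2\ge\max(j^3/N,\lambda^3)$. Comparing with \eqref{eq:Tup},
\begin{equation}\label{eq:final}
(1+o(1))\,L\varepsilon\ge\frac{2(1-\lambda)^2}{1+4\lambda}\,\max\Bigl(\frac jN,\frac{\lambda^3}{j^2}\Bigr).
\end{equation}

\item \textbf{Conclusion.} Use \eqref{eq:final} first with the absolute constant $L$. As $\lambda\le\frac34$ and $\varepsilon\le2/N$, it gives $j=O(1)$, and then $\lambda\to0$. By \eqref{eq:var}, $\|\widetilde Q\|\le2\pi\sqrt{\lambda j}+o(1)\to0$. By (b) we may therefore repeat (c) and (d) with $L=1+o(1)$. Since $j\ge1$, inequality \eqref{eq:final} becomes $N\varepsilon\ge2-o(1)$.\qedhere
\end{steps}
\end{proof}

\noindent\emph{Scope.} We have not determined the exact constant for Grassmannians of rank at least two, or for $\SU(N)$ at a fixed $N\ge3$. For the remaining simply connected symmetric spaces of higher rank we prove only finiteness. The bounds concern the \textit{value} of $\F$, and the examples show that a local mean may be far from the global one.

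Several ingredients have precedents. The convexity of $\arccos^2$ and its tangent-line bound are elementary, and we claim no novelty for them. Rescaling a measure along geodesics from its barycenter is used for variance inequalities in \cite{ALP20}. The exclusion of conjugate vectors in Theorem~\ref{thm:finite} is related to the cut-locus avoidance theorem of \cite{LH25}. Bounding the loss at a local optimum by averaging the Hessian over directions built from a competitor is the method of \cite{MMMO17} for low-rank semidefinite programs. A similar comparison between Hessian positivity and global minimality occurs in gauge fixing \cite{vBC93}.

\section{Arbitrarily poor local Fr\'echet means on $\mathbb{RP}^2$}

We return to the normalization $\rho([x],[y])=\arccos|x\cdot y|$ and to the mixtures of \cite[\S4]{Pal26a}, now with two equal components. Let $\mu$ be the projection to $\mathbb{RP}^2$ of the law on $S^2$ with density
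\[
f(y)=\frac\varepsilon{4\pi}+\frac{(1-\varepsilon)\kappa}{8\pi\sinh\kappa}\bigl(\cosh(\kappa\,a_+\!\cdot y)+\cosh(\kappa\,a_-\!\cdot y)\bigr),\qquad a_\pm=\cos\delta\,e_3\pm\sin\delta\,e_1,
\]
where $0<\delta<\pi/4$. As $\varepsilon\downarrow0$ and $\kappa\to\infty$, $\F$ converges uniformly to the Fr\'echet function $F$ of the two equally weighted points $[a_\pm]$.

These points lie at distance $r=\pi/2-\delta$ from $p=[e_1]$, in opposite directions. So $p$ is a critical point of $F$, and
\[
\operatorname{Hess}F(p)=2\operatorname{diag}(1,\,r\cot r)\succ0,\qquad \frac{F(p)}{F([e_3])}=\Bigl(\frac{\pi/2-\delta}{\delta}\Bigr)^2 .
\]
Since $p$ is a strict local minimizer of $F$, uniform convergence gives local means $p_\mu\to p$, and $\F(p_\mu)/\F([e_3])$ tends to the displayed ratio. This ratio is $289$ for $\delta=5^\circ$ and is unbounded as $\delta\downarrow0$. The moderate value $1.086$ in \cite{Pal26a} is thus a feature of the parameters chosen there, whose two main directions are orthogonal.

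If the same two points are regarded as data in $\mathbb{CP}^2\supset\mathbb{RP}^2$, the Hessian at $p$ acquires the eigenvalue $4r\cot2r<0$, and $p$ becomes a saddle. By Theorem~\ref{thm:rankone}, no distribution on $\mathbb{CP}^2$ has a local mean with ratio above $\Gamma_2$.

\end{document}
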